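# A Sharp Threshold for the Maximum Lag in the Distance Covariance Test for Independence of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L$-lag-test of Betken, Dehling and Kroll applies the distance covariance to windows of $L+1$ consecutive observations of two time series. We determine how fast $L$ may grow with the sample size $n$. For geometrically mixing data, and for $L\to\infty$ below a small power of $n$, the test keeps its asymptotic level, and it is consistent against every alternative if and only if $L=o(\log^2 n)$. If the joint characteristic functions factorise up to a radius $\rho>0$, the limiting power falls from one to the level at $L=(\log n/\rho)^2$. The proof rests on the rate $\exp\{-(\rho+o(1))\sqrt L\}$ for the distance covariance of long windows. Under tail conditions exactly one other threshold occurs, namely $L=n^{o(1)}$.

## 1 Introduction

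Let $Z_k=(X_k,Y_k)$, $k\in\mathbb Z$, be a strictly stationary process in $\mathbb R^{\ell_1}\times\mathbb R^{\ell_2}$. From $Z_1,\dots,Z_n$ we wish to test
$$H_0:\ (X_k)_{k\in\mathbb Z}\text{ and }(Y_k)_{k\in\mathbb Z}\text{ are independent.}$$
Székely et al. (2007) measure the dependence of random vectors $U\in\mathbb R^p$ and $V\in\mathbb R^q$ by the distance covariance
$$\mathrm{dcov}(U,V)=\iint\frac{|\phi_{U,V}(u,v)-\phi_U(u)\phi_V(v)|^2}{c_pc_q\,|u|^{p+1}|v|^{q+1}}\,du\,dv,\qquad c_p=\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)},$$
where $\phi$ denotes a characteristic function and $|\cdot|$ the Euclidean norm. It vanishes exactly when $U$ and $V$ are independent.

Betken et al. (2021) apply this measure to the windows $(X_t,\dots,X_{t+L})$ and $(Y_t,\dots,Y_{t+L})$, and obtain critical values from two independent block bootstraps. For fixed $L$, their *$L$-lag-test* has the correct asymptotic level and detects any dependence between the windows. Since the windows can be independent although the series are not, one would like to let $L\to\infty$. Their simulations show, however, that an unnecessarily large $L$ can cost power. We ask for which sequences $L=L(n)$ the test is consistent against all alternatives.

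Limit theory for the distance covariance and related kernel statistics of dependent observations in a fixed space is due to Davis et al. (2018), Kroll (2022) and Diz-Castro et al. (2026), among others. Hong (1996), Chwialkowski et al. (2014) and Shen et al. (2024) allow a growing number of lags. They combine statistics of the pairs $(X_t,Y_{t+h})$, and thus target pairwise dependence.

The closest results concern independent samples of high-dimensional vectors. Zhu et al. (2020) show that, to first order, the distance covariance then sees only linear dependence. Gao et al. (2021) show that certain nonlinear alternatives are still detected in dimension $o(\sqrt n)$. Yan and Zhang (2023), for the two-sample problem, and Zhang et al. (2023) relate the order of the detectable moments to polynomial relations between dimension and sample size. Such moment expansions cannot answer our question, because all mixed moments of two dependent series may factorise.

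We show that the answer is $L=o(\log^2n)$, and we find the constant in the critical lag of each alternative. Under a tail condition, the threshold either stays the same or jumps to $L=n^{o(1)}$. In particular, a bounded transformation of the data greatly enlarges the range of admissible lags.

Section 2 recalls the test, and Section 3 states the results. Section 4 gives the examples that make the thresholds sharp. Section 5 outlines the proofs, which are given in full in Appendix A.

## 2 Test Statistic and Bootstrap Technique

Write $m=L+1$, $\mathbf X_t=(X_t,\dots,X_{t+m-1})$ and $\mathbf Y_t=(Y_t,\dots,Y_{t+m-1})$. Set
$$D_m:=\mathrm{dcov}(\mathbf X_0,\mathbf Y_0),\qquad \kappa_m:=\mathcal L(\mathbf X_0,\mathbf Y_0)-\mathcal L(\mathbf X_0)\otimes\mathcal L(\mathbf Y_0).$$
Both marginals of the signed measure $\kappa_m$ vanish. Under second moments, Székely et al. (2007) show that
$$D_m=\iint|x-x'|\,|y-y'|\,d\kappa_m(x,y)\,d\kappa_m(x',y').\tag{1}$$

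The statistic $T_n$ is $n-L$ times the distance covariance of the empirical measure of $(\mathbf X_t,\mathbf Y_t)$, $1\le t\le n-L$. For the bootstrap, divide the sequence $(\mathbf X_t)$ into $N=\lfloor(n-L)/d\rfloor$ consecutive blocks of length $d$, draw $N$ of them with replacement, and concatenate them. Do the same, independently, for $(\mathbf Y_t)$. Let $T^*$ be $Nd$ times the empirical distance covariance of the resulting $Nd$ pairs.

Fix $\alpha\in(0,1)$, and let $c_\alpha^*$ be the smallest $x$ with $\mathbb P(T^*\le x\mid Z_1,\dots,Z_n)\ge1-\alpha$. The test rejects $H_0$ if $T_n>c^*_\alpha$. We write $\pi_n$ for the probability of this event.

## 3 Main Theoretical Results

### 3.1 Summary

Theorem 1 gives the limit of $\pi_n$ under the hypothesis and on both sides of a critical lag. Corollary 1 deduces the threshold $\log^2n$. Both rest on Theorem 2, which identifies the rate of decay of $D_m$. Theorem 3 describes how the threshold depends on the tails of the observations.

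### 3.2 Technical Preliminaries

Let $\beta(k)$ be the coefficients of absolute regularity of $(Z_k)$; see Bradley (2007). A prime on a random vector denotes an independent copy.

**Assumption 1.** The process is strictly stationary, $\beta(k)=O(e^{-ck})$ for some $c>0$, and $\mathbb E|Z_0|^{4+\delta}<\infty$ for some $\delta>0$. Neither $X_0$ nor $Y_0$ is almost surely constant.

**Assumption 2.** For some $0<\gamma\le1/2$, we have $n^\gamma=O(d)$, $d=O(n^{1-\gamma})$, $L\to\infty$ and $L=O(n^{\gamma/50})$.

The mixing condition is stronger than that of Betken et al. (2021), but no densities are required. The block lengths $n^{1/3}$ and $n^{1/2}$ of their simulations are included. We have not optimised the number 50, and we make no claim about the test for larger lags.

Let $\sigma_X^2=\mathbb E|X_0-X_0'|^2$ and $\sigma_Y^2=\mathbb E|Y_0-Y_0'|^2$. The Fourier transform $\hat\kappa_m$ is the joint characteristic function of the two windows minus the product of the marginal ones. We define the *factorisation radius*
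$$\rho:=\inf\{\sigma_X|u|+\sigma_Y|v|:\ m\in\mathbb N,\ \hat\kappa_m(u,v)\ne0\}.$$
It is finite exactly when $H_0$ fails. If $\rho=0$, we read $\rho^{-2}$ as $\infty$.

### 3.3 Results on the Test for Independence

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *Under $H_0$, $\pi_n\to\alpha$.*
2. *If $H_0$ fails and $\limsup L/\log^2n<\rho^{-2}$, then $\pi_n\to1$.*
3. *If $H_0$ fails and $\liminf L/\log^2n>\rho^{-2}$, then $\pi_n\to\alpha$.*

**Corollary 1.** *Under Assumption 2, the test is consistent against all alternatives satisfying Assumption 1 if and only if $L=o(\log^2n)$.*

### 3.4 The Rate of Decay of the Distance Covariance

**Theorem 2.** *Let $(Z_k)$ be strictly stationary with finite second moments, and suppose that $H_0$ fails.*

1. *There is a constant $C$ such that $D_m\ge e^{-C\sqrt m}$ for all large $m$.*
2. *If $\beta(k)=O(e^{-ck})$ for some $c>0$, then*
$$\lim_{m\to\infty}\frac{-\log D_m}{\sqrt m}=\rho .$$

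Part 1 needs neither mixing nor ergodicity. By Model 1 below, every positive value of $\rho$ occurs.

### 3.5 The Role of the Tails

Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, with $t\mapsto\omega(e^t)$ convex. Let $\mathcal A_\omega$ consist of the alternatives that satisfy Assumption 1 and $\mathbb Ee^{\omega(|X_0|)}+\mathbb Ee^{\omega(|Y_0|)}<\infty$.

**Theorem 3.** *Under Assumption 2, the test is consistent against all of $\mathcal A_\omega$ if and only if*
$$\begin{cases}L=o(\log^2n),&\text{when }\int_1^\infty\omega(x)x^{-2}\,dx<\infty,\\[2pt] \log L=o(\log n),&\text{when }\int_1^\infty\omega(x)x^{-2}\,dx=\infty.\end{cases}$$

Thus no intermediate threshold occurs. For $\omega(x)=x^a$, the threshold is $\log^2n$ if $0<a<1$ and $n^{o(1)}$ if $a\ge1$.

**Corollary 2.** *Let Assumption 2 hold, and apply $\arctan$ to every coordinate of the data before testing. For processes satisfying Assumption 1 apart from its moment condition, this test has asymptotic level $\alpha$. It is consistent against all such alternatives if and only if $\log L=o(\log n)$.*

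## 4 Examples

**Model 1.** Let the $X_k$ be real and i.i.d. with finite fifth moment, and suppose that their characteristic function $\phi$ vanishes outside $(-b,b)$. Put
$$Y_k=\cos(\lambda X_k),\qquad\lambda>b.$$
This adapts the classical examples of characteristic functions that agree on an interval (Feller, 1971, Chapter XV). The Fourier series of $\theta\mapsto e^{iv\cos\theta}$ gives, with the Bessel functions $J_j$,
$$\mathbb Ee^{iuX_0+ivY_0}=\sum_{j\in\mathbb Z}i^jJ_j(v)\,\phi(u+j\lambda).$$
For $|u|\le\lambda-b$, only the term $J_0(v)\phi(u)$ remains. Taking products over coordinates, we get $\hat\kappa_m(u,v)=0$ for $|u|\le\lambda-b$ and all $m$. Hence
$$\sigma_X(\lambda-b)\le\rho<\infty.$$

If $\phi>0$ on $(-b,b)$, the term $j=-1$ shows that $\rho=\sigma_X(\lambda-b)$. An example with $b=1$ is the density proportional to $(\sin(x/8)/x)^8$. Here $Y_k$ is a function of $X_k$, and yet the test has asymptotically trivial power once $L\ge(1+\varepsilon)(\log n/\rho)^2$.

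**Model 2.** Let the $Z_k$ be i.i.d. with density $\frac14(1+P_j(x)y)$ on $[-1,1]^2$, where $P_j$ is the Legendre polynomial of degree $j\ge1$. The two series are dependent. By orthogonality, however, every polynomial of degree less than $j$ in the $X_k$ has constant conditional expectation given all the $Y_k$.

## 5 Outline of Proofs

### 5.1 Outline for Theorem 1

Every Euclidean space admits a continuous map $\iota$ into a separable Hilbert space with $\|\iota(x)-\iota(x')\|^2=2|x-x'|$. The distance covariance is the squared norm of the cross-covariance tensor of the embedded vectors (Schoenberg, 1938; Lyons, 2013). Put
$$A_t=\iota(\mathbf X_t)-\mathbb E\iota(\mathbf X_t),\quad B_t=\iota(\mathbf Y_t)-\mathbb E\iota(\mathbf Y_t),\quad W_t=A_t\otimes B_t,\quad\Theta=\mathbb EW_0,$$
so that $D_m=\|\Theta\|^2$.

Let $\Gamma_h=\mathbb E[(W_0-\Theta)\otimes(W_h-\Theta)]$ and $\Sigma=\sum_{h\in\mathbb Z}\Gamma_h$. Let $\Gamma_h^0$ and $\Sigma_0$ be the same operators when the two series keep their laws but are made independent. For a trace class operator $S$, write $[S]=|\operatorname{tr}S|+\|S\|_{HS}$.

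The fluctuations of $T_n$ are governed by $\Sigma$, and those of $T^*$ by $\Sigma_0$. Gaussian approximations with errors polynomial in $m$ give the following criterion.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold along any subsequence.*

1. *If $nD_m/(m+\log^2n)^2\to\infty$, then $\pi_n\to1$.*
2. *If $m^{18}\big(\sqrt{nD_m}+[\Sigma-\Sigma_0]\big)\to0$, then $\pi_n\to\alpha$.*

Dependence could reveal itself through $\Sigma$ even when $D_m$ is small. The next result excludes this.

**Proposition 2.** *Let $K>0$. The bound $D_m+[\Sigma-\Sigma_0]=O(m^{-K})$ holds in each of the following cases:*

1. *Assumption 1 holds and $0<\rho<\infty$;*
2. *the process is that of Model 2, with $j$ large enough in terms of $K$.*

It then remains to find the lag at which $D_m$ falls below $1/n$.

### 5.2 Outline for Theorem 2

As a function of the difference $x$ in one coordinate, the distance between two long windows resembles $(\sigma_X^2m+x^2)^{1/2}$. The Fourier transform of this function decays like $e^{-\sigma_X\sqrt m|u|}$, which suggests the rate. The upper bound follows from a dimension-free inequality.

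**Proposition 3.** *Let $U,V$ be square integrable random vectors, and let $R_1,R_2,\Lambda>0$. Suppose that $\phi_{U,V}(u,v)=\phi_U(u)\phi_V(v)$ whenever $R_1|u|+R_2|v|<\Lambda$. Then*
$$\mathrm{dcov}(U,V)\le4\bar R_1\bar R_2\Big\{16e^{-\Lambda}+\mathbb P(|U-U'|<R_1)^{1/2}+\mathbb P(|V-V'|<R_2)^{1/2}\Big\},$$
*where $\bar R_1^2=R_1^2+\mathbb E|U-U'|^2$ and $\bar R_2^2=R_2^2+\mathbb E|V-V'|^2$.*

For the lower bound we use the representation
$$|x|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s|x|^2})s^{-3/2}\,ds\tag{2}$$
of Schoenberg (1938). Together with Eq. (1), it gives
$$D_m=\frac1{4\pi}\int_0^\infty\!\!\int_0^\infty\frac{H(s,t)}{(st)^{3/2}}\,ds\,dt,\qquad H(s,t)=\iint e^{-s|x-x'|^2-t|y-y'|^2}\,d\kappa_m\,d\kappa_m.\tag{3}$$
The function $H$ controls the Fourier transform in a few coordinates, damped by Gaussian factors in all the others. We remove the damping by a linear combination of scales $s,t\asymp m^{-1/2}$. The coefficients are those of a binomial tail probability, a familiar polynomial approximation to a step function.

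## Appendix A: Proofs and Auxiliary Results

The constants $C,c>0$ may depend on the process, but not on $n$ or $m$. Translating or rescaling either series multiplies $D_m$, $T_n$ and $T^*$ by a common constant and preserves $\rho$. We call the series *normalised* if they are centred and $\sigma_X=\sigma_Y=1$.

### A.1 Two Auxiliary Lemmas

A function $F$ on $\mathbb R^p$ is *of type $a$* if it has an entire extension with $|F(z)|\le C(1+|z|)^Ce^{a|\operatorname{Im}z|}$ for some $C=C(F)$. Translations preserve types, and types add under multiplication.

**Lemma 1.**

1. *Let $\kappa$ be a finite signed measure on $\mathbb R^p\times\mathbb R^q$ such that $\hat\kappa$ vanishes on a neighbourhood of $\{|u|\le a,\ |v|\le b\}$. If $F$ and $G$ are of types $a$ and $b$, and $F(x)G(y)$ is $|\kappa|$-integrable, then $\int F(x)G(y)\,d\kappa=0$.*
2. *If $G$ is even and of type $a$ on $\mathbb R$, then $x\mapsto G\big(\sqrt{|x|^2-R^2}\big)$ is of type $a$ on $\mathbb R^p$ for every $p$ and $R\ge0$.*

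*Proof.* 1. Let $\chi$ be the Fourier transform of a smooth function supported in the unit ball, with $\chi(0)=1$. By the Paley–Wiener theorem, $F(x)\chi(\varepsilon x)$ is the Fourier transform of a smooth function supported in the ball of radius $a+\varepsilon$. Modify $G$ in the same way. For small $\varepsilon$, the modified integral is zero by Fubini's theorem. Let $\varepsilon\to0$ and use dominated convergence.

2\. The extension is entire because $G$ is even. If $w^2=\sum_jz_j^2-R^2$, then $|w|^2\le|z|^2+R^2$ and
$$(\operatorname{Im}w)^2=\tfrac12\big(|w^2|-\operatorname{Re}w^2\big)\le|\operatorname{Im}z|^2+R^2.\qquad\square$$

**Lemma 2.**

1. *Let $(\xi_j)$ be strictly stationary, non-negative, integrable and geometrically absolutely regular. If $p<\mathbb E\xi_0$, then $\mathbb P(\xi_1+\dots+\xi_m<pm)\le Ce^{-cm/\log^2m}$ for $m\ge2$.*
2. *Under Assumption 1, $\sup_{h\ge1}\mathbb P(|\mathbf X_0-\mathbf X_h|\le cm^{1/4})\le Ce^{-c\sqrt m}$, and likewise for $\mathbf Y$.*

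*Proof.* 1. Theorem 1 of Merlevède et al. (2009) concerns sums $S_m$ of centred variables bounded by $M$, with geometrically decaying strong mixing coefficients. For $m\ge4$ and $x\ge0$ it gives
$$\mathbb P(|S_m|\ge x)\le2\exp\Big(-\frac{cx^2}{mM^2+Mx\log m\log\log m}\Big).$$
Apply this to the centred versions of $\min(\xi_j,M)$, where $M$ is so large that $\mathbb E\min(\xi_0,M)>p$.

2\. There is $c_0>0$ such that
$$\mathbb P(|X_0-x|>c_0)\ge c_0\quad\text{and}\quad\mathbb P(|X_0-X_h|>c_0)\ge c_0$$
for all $x$ and all $h\ge1$. The first bound holds because $X_0$ is not constant. By mixing it implies the second for large $h$, with a smaller $c_0$. For each of the finitely many other $h$, the identity $X_0=X_h$ a.s. would make the series periodic, which contradicts mixing.

Put $q=\lceil\sqrt m\rceil$ and $I_j=\mathbf 1\{|X_{2qj}-X_{2qj+h}|>c_0\}$ for $0\le j\le(m-1)/(2q)$. Consider the variables occurring in $I_0,\dots,I_j$. If $h\ge q$, then $X_{2qj+h}$ comes at least $q$ steps after all the others. If $h<q$, the same is true of the pair $(X_{2qj},X_{2qj+h})$. Replacing this variable or pair by an independent copy gives
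$$\mathbb Ee^{-(I_0+\dots+I_j)}\le(1-c_0/2)\,\mathbb Ee^{-(I_0+\dots+I_{j-1})}+\beta(q).$$
Hence $\mathbb Ee^{-\sum I_j}\le Ce^{-c\sqrt m}$. Since $|\mathbf X_0-\mathbf X_h|^2\ge c_0^2\sum I_j$, Markov's inequality completes the proof. $\square$

### A.2 Level and Power of the Test

Until the end of the proof of Proposition 1, Assumptions 1 and 2 are in force and $n$ is large. We write $n$ for $n-L$, which changes none of the hypotheses. Put $r=m+\lceil\log^2n\rceil$, so that $r\le\min(d,\sqrt n)$.

Polarisation gives $\langle A_s,A_t\rangle=k_X(\mathbf X_s,\mathbf X_t)$, where
$$k_X(x,x')=-|x-x'|+\mathbb E|x-\mathbf X_0|+\mathbb E|x'-\mathbf X_0|-\mathbb E|\mathbf X_0-\mathbf X_0'|.\tag{4}$$
Define $k_Y$ similarly. It follows that $\|A_t\|$ and $\|B_t\|$ have $L_{8+2\delta}$-norms $O(m^{1/4})$.

We repeatedly use *decoupling*. Consider $J$ successive groups of windows, and suppose that starting points in different groups are at least $r$ apart. By the definition of $\beta$ and induction, their joint law is within total variation distance $J\beta(r-m)$ of the product of their laws. Now take a quantity bounded by a sum of polynomially many products of at most eight factors $\|A_s\|$, $\|B_t\|$. By Hölder's inequality, making the groups independent changes its expectation by $O(n^{-\infty})$, that is, by less than any power of $1/n$.

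The same argument bounds the trace norm $\|\Gamma_h\|_1$ by $Cm\,\beta(|h|-m)^{1/2}$ for $|h|>m$. For all $h$ it is at most $Cm$. If $\Sigma^{(b)}$ is the covariance operator of $b^{-1/2}\sum_{t=1}^bW_t$, we obtain
$$\operatorname{tr}\Sigma\le Cm^2,\qquad\|\Sigma^{(b)}-\Sigma\|_1\le Cm^3/b,\qquad\sum_{|h|>2m}\|\Gamma_h\|_1\le Ce^{-cm}.\tag{5}$$
These bounds use only Assumption 1. They also hold for $\Sigma_0$, because making the series independent at most doubles $\beta$.

**Lemma 3.** *Let $\xi_t$ be one of $A_t$, $B_t$ and $A_t\otimes B_{t+k}-\mathbb E[A_t\otimes B_{t+k}]$. Uniformly in $k\in\mathbb Z$ and $I\subseteq\{1,\dots,n\}$,*
$$\mathbb E\Big\|\sum_{t\in I}\xi_t\Big\|^4\le Cr^4|I|^2.$$

*Proof.* Expand the left side into terms $\mathbb E\langle\xi_{t_1},\xi_{t_2}\rangle\langle\xi_{t_3},\xi_{t_4}\rangle$, each of which is $O(m^2)$. Join two of the four indices if the corresponding sets $\{t_i,t_i+k\}$ are less than $r$ apart. If some index is isolated, the term is $O(n^{-\infty})$ by decoupling and centring. Otherwise the graph has at most two components. An edge and the time at one of its ends leave at most $6r$ choices for the other end, so there are $O(|I|^2r^2)$ such terms. $\square$

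For non-negative random variables $T_1,T_2$, define
$$\operatorname{dist}(T_1,T_2)=\sup_f\big|\mathbb Ef(\sqrt{1+T_1})-\mathbb Ef(\sqrt{1+T_2})\big|,$$
where the first three derivatives of $f$ are bounded by one. Let $G_S$ be a centred Gaussian element with covariance operator $S$. We need three facts.

(a) For random elements $U,V$, we have $\operatorname{dist}(\|U\|^2,\|V\|^2)\le\mathbb E\|U-V\|$.

(b) If the $\xi_i$ are independent and centred, and their sum has covariance $S$, then
$$\operatorname{dist}\big(\|\textstyle\sum\xi_i\|^2,\|G_S\|^2\big)\le C\sum\mathbb E\|\xi_i\|^3.$$
This is Lindeberg's replacement argument. It applies because the first three derivatives of $w\mapsto\sqrt{1+\|w\|^2}$ are bounded by an absolute constant.

(c) We have $\operatorname{dist}(\|G_S\|^2,\|G_{\tilde S}\|^2)\le[S-\tilde S]$. Indeed, represent both variables as weighted sums of the same independent $\chi_1^2$ variables, with the decreasingly ordered eigenvalues as weights. Their difference has mean $\operatorname{tr}(S-\tilde S)$. By the Hoffman–Wielandt inequality, its variance is at most $2\|S-\tilde S\|_{HS}^2$. Finally, $x\mapsto\sqrt{1+x}$ is $\frac12$-Lipschitz on $[0,\infty)$.

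Put $\zeta_m=\|G_{\Sigma_0}\|^2$.

**Lemma 4.** *For large $m$, the distribution function $F_m$ of $\zeta_m$ is continuous, and every $T\ge0$ satisfies*
$$\sup_x|\mathbb P(T\le x)-F_m(x)|\le C\big(m^{18}\operatorname{dist}(T,\zeta_m)+m^{-2/5}\big).$$

*Proof.* We first bound the largest eigenvalue $\lambda_1$ of $\Sigma_0$ from below. Choose unit vectors $e,\tilde e$ such that $e\cdot X_0$ and $\tilde e\cdot Y_0$ are not constant. The autocovariances $\gamma_X,\gamma_Y$ of these scalar series decay geometrically. Their spectral densities are therefore real analytic, non-negative and not identically zero. By Parseval's identity, $\sum_h\gamma_X(h)\gamma_Y(h)>0$.

Regard $e$ as a vector in the first slot of a window, let $R=m^2$, and set
$$f(x)=\frac{|x+Re|-|x-Re|}2=\frac{2R\,e\cdot x}{|x+Re|+|x-Re|}.$$
The last denominator lies between $2R$ and $2R+2|x|$. Thus $|f(x)-e\cdot x|\le|e\cdot x||x|/R$, and $f(\mathbf X_t)$ is within $O(m^{-3/2})$ of $e\cdot X_t$ in $L_2$. Moreover,
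$$f(\mathbf X_t)-\mathbb Ef(\mathbf X_t)=\langle A_t,w\rangle,\qquad w=\tfrac12\big(\iota(Re)-\iota(-Re)\big),\qquad\|w\|^2=R.$$
Construct $\tilde w$ from $\tilde e$ in the same way. Summing over $|h|\le2m$, and using Eq. (5) for the other lags, we get
$$\langle\Sigma_0(w\otimes\tilde w),w\otimes\tilde w\rangle\to\sum_h\gamma_X(h)\gamma_Y(h).$$
Hence $\lambda_1\ge cm^{-4}$.

Since $\zeta_m$ has an independent summand $\lambda_1\chi_1^2$, it falls into an interval of length $l$ with probability at most $\sqrt{l/\lambda_1}$. Together with $\mathbb E\zeta_m\le Cm^2$, this gives, for $x\ge1$ and $\varepsilon\le1$,
$$\mathbb P\big(x\le\sqrt{1+\zeta_m}\le x+\varepsilon\big)\le C\min\{(x\varepsilon m^4)^{1/2},\ m^2x^{-2}\}\le C(\varepsilon m^5)^{2/5}.$$
Now smooth the indicators of half-lines on the scale $\varepsilon=m^{-6}$. The first three derivatives of the smoothed indicators are $O(m^{18})$, and the claim follows. $\square$

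**Lemma 5.** *Let $\operatorname{dist}^*$ be computed conditionally on the sample. Then*
$$\mathbb E\big|\sqrt{T_n}-\sqrt{nD_m}\big|\le Cr,\qquad\operatorname{dist}(T_n,\zeta_m)\le\sqrt{nD_m}+[\Sigma-\Sigma_0]+Cr^3n^{-1/4},\tag{6}$$
$$\mathbb E\sqrt{T^*}\le\frac{\sqrt{nD_m}}N+Cr,\qquad\mathbb E\operatorname{dist}^*(T^*,\zeta_m)\le\frac{\sqrt{nD_m}}N+Cr^3n^{-\gamma/2}.\tag{7}$$

*Proof. The statistic.* With bars denoting sample means,
$$T_n=\big\|\sqrt n\,\Theta+S_n-\sqrt n\,\bar A\otimes\bar B\big\|^2,\qquad S_n=n^{-1/2}\sum_{t=1}^n(W_t-\Theta).$$
Lemma 3 gives $\mathbb E\|S_n\|\le Cr$ and $\mathbb E\|\sqrt n\,\bar A\otimes\bar B\|\le Cr^2n^{-1/2}$. This proves the first bound.

Retain in $S_n$ only $J=\lfloor n/(b+r)\rfloor$ blocks of length $b=\lfloor\sqrt n\rfloor$, separated by gaps of length $r$. The $O(r\sqrt n)$ omitted terms contribute $O(r^{3/2}n^{-1/4})$ in $L_1$. Decouple the retained blocks. By Lemma 3, the error in (b) is at most $CJr^3(b/n)^{3/2}\le Cr^3n^{-1/4}$. By Eq. (5), the covariance $(Jb/n)\Sigma^{(b)}$ is within $Cr^3n^{-1/2}$ of $\Sigma$ in trace norm. Facts (a) and (c) complete the proof of Eq. (6).

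*The bootstrap remainder.* For $1\le i,j\le N$, put
$$V_{ij}=d^{-1/2}\sum_{t=1}^dA_{(i-1)d+t}\otimes B_{(j-1)d+t},\qquad v_{ij}=\mathbb EV_{ij},\qquad U_{ij}=V_{ij}-v_{ij},$$
and let $\bar U=N^{-2}\sum_{i,j}U_{ij}$. Lemma 3 gives $\mathbb E\|U_{ij}\|^4\le Cr^4$. Also $v_{ii}=\sqrt d\,\Theta$, while $\|v_{ij}\|=O(n^{-\infty})$ for $i\ne j$.

If $I_k,J_k$ are the block indices drawn by the bootstrap, then $T^*=\|S^*+\mathcal R\|^2$, where
$$S^*=N^{-1/2}\sum_{k=1}^N(U_{I_kJ_k}-\bar U),\qquad\mathcal R=\sqrt N\,\bar U+N^{-1/2}\sum_{k=1}^Nv_{I_kJ_k}-\sqrt{Nd}\,\bar A^*\otimes\bar B^*.$$
We bound the three terms of $\mathcal R$ in turn.

Suppose that one of $i,j,k,l$ differs by at least two from each of the other three. Then $\mathbb E\langle U_{ij},U_{kl}\rangle=O(n^{-\infty})$ by decoupling, because each $V$ is linear in the centred variables of each of its two blocks. Only $O(N^2)$ quadruples remain, so $\mathbb E\|\bar U\|^2\le Cr^2N^{-2}$.

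Since $\mathbb P(I_k=J_k)=1/N$, the second term has expected norm at most $\sqrt{dD_m/N}+O(n^{-\infty})$.

Applying Lemma 3 to the conditional mean and variance of $\bar A^*$ gives $\mathbb E\|\bar A^*\|^2\le Cr^2/n$, and likewise for $\bar B^*$. Altogether,
$$\mathbb E\|\mathcal R\|\le\sqrt{nD_m}/N+Cr^2N^{-1/2}.$$
As $\mathbb E\|S^*\|^2\le Cr^2$, the first bound in Eq. (7) follows.

*The bootstrap covariance.* Conditionally on the sample, $S^*$ is a sum of independent centred terms, with covariance
$$\hat\Sigma=N^{-2}\sum_{i,j}U_{ij}\otimes U_{ij}-\bar U\otimes\bar U.$$
The expected error in (b) is at most $Cr^3N^{-1/2}$.

For $|i-j|\ge2$, decoupling shows that $\mathbb E[U_{ij}\otimes U_{ij}]$ is within $O(n^{-\infty})$ of $\Sigma_0^{(d)}$ in trace norm. The other pairs contribute $O(r^2/N)$ to the expectation of the average. The Hilbert–Schmidt covariance of $U_{ij}\otimes U_{ij}$ and $U_{kl}\otimes U_{kl}$ is $O(n^{-\infty})$ if $\{i,j\}$ and $\{k,l\}$ are at least two apart. It is $O(r^4)$ for the other $O(N^3)$ quadruples. The same holds for the covariance of their traces. Hence, by Eq. (5),
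$$\mathbb E\,[\hat\Sigma-\Sigma_0]\le C\big(r^2N^{-1/2}+m^3/d\big).$$
Since $N,d\ge cn^\gamma$, facts (a) and (c) complete the proof. $\square$

*Proof of Proposition 1.* 1. By Eq. (6), $\sqrt{T_n}/\sqrt{nD_m}\to1$ in probability. By the conditional Markov inequality and Eq. (7),
$$\mathbb E\sqrt{c_\alpha^*}\le\alpha^{-1}\mathbb E\sqrt{T^*}=o\big(\sqrt{nD_m}\big).$$
Hence $\pi_n\to1$.

2\. Assumption 2 gives $m^{18}r^3n^{-\gamma/2}\to0$. By Lemmas 4 and 5, the Kolmogorov distance between $T_n$ and $\zeta_m$ tends to zero. The same holds, in probability, for the conditional law of $T^*$. As $F_m$ is continuous, $F_m(T_n)$ converges in law to the uniform distribution, and $F_m(c^*_\alpha)\to1-\alpha$ in probability. Hence $\pi_n\to\alpha$. $\square$

*Proof of Proposition 2.* Let $0\le h\le2m$ and $\kappa=\kappa_{3m}$. Then
$$\Gamma_h-\Gamma_h^0=E_h-\Theta\otimes\Theta,\qquad E_h=\int W_0\otimes W_h\,d\kappa,$$
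and $[\Theta\otimes\Theta]=2D_m$. Writing $\mathbf x_t,\mathbf y_t$ for the windows of the integration variables, we have
$$\begin{aligned}D_m&=\iint k_X(\mathbf x_0,\mathbf x_0')\,k_Y(\mathbf y_0,\mathbf y_0')\,d\kappa\,d\kappa,\\ \operatorname{tr}E_h&=\int k_X(\mathbf x_0,\mathbf x_h)\,k_Y(\mathbf y_0,\mathbf y_h)\,d\kappa,\\ \|E_h\|_{HS}^2&=\iint k_X(\mathbf x_0,\mathbf x_0')\,k_X(\mathbf x_h,\mathbf x_h')\,k_Y(\mathbf y_0,\mathbf y_0')\,k_Y(\mathbf y_h,\mathbf y_h')\,d\kappa\,d\kappa.\end{aligned}\tag{8}$$

We replace the norm in Eq. (4) by an even function $g$, except that the term $|\mathbf x_0-\mathbf x_0|$ in $\operatorname{tr}E_0$ stays zero. Suppose that $g(\xi)-|\xi|$ has $L_4$-norm at most $\varepsilon\le m^{-3/2}$ for $\xi=\mathbf X_0-\mathbf X_0'$ and for all $\xi=\mathbf X_0-\mathbf X_h$, $h\ge1$. Suppose the same for the replacement in $k_Y$.

Each kernel in Eq. (8) has $L_4$-norm $O(\sqrt m)$, and it changes by at most $4\varepsilon$ in $L_4$. The measure $|\kappa|$ is dominated by the sum of the joint law and the product law. By Hölder's inequality, each integral changes by $O(m^{3/2}\varepsilon)$. If the modified integrals vanish, then Eq. (5) and $\Gamma_{-h}=\Gamma_h^*$ give
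$$D_m+[\Sigma-\Sigma_0]\le Cm^{7/4}\varepsilon^{1/2}+Ce^{-cm}.\tag{9}$$
It remains to choose $g$.

*Case 1.* Normalise the series. Let $\chi$ be a real, even Schwartz function on $\mathbb R$ with integral one, whose Fourier transform is supported in $[-\rho/5,\rho/5]$. The convolution $G=|\cdot|*\chi$ is even, with $|G(z)|\le C(1+|z|)e^{\rho|\operatorname{Im}z|/5}$. For $x\ge0$,
$$G(x)-x=2\int_x^\infty(t-x)\chi(t)\,dt,$$
which is bounded and decays faster than any power of $x$.

Take $g=G(|\cdot|)$ for both series. Part 1 of Lemma 2, applied to $|X_j-X_j'|^2$ and $|Y_j-Y_j'|^2$, and part 2 show that $\varepsilon$ decays faster than any power of $m$. By Lemma 1, $g$ is of type $\rho/5$. Its growth bound is linear in $|z|$, so $x\mapsto\mathbb Eg(x-\mathbf X_0)$ has the same type.

For fixed primed variables, each modified integrand is thus a product of a function of $x$ and a function of $y$, both of type $2\rho/5$. Since $\hat\kappa$ vanishes on $\{|u|+|v|<\rho\}$, Lemma 1 shows that the integrals are zero.

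*Case 2.* Leave $k_Y$ unchanged. Let $p_k$ be the Taylor polynomial of degree $k$ of $\sqrt{1+z}$, so that $|\sqrt{1+z}-p_k(z)|\le C_k|z|^{k+1}$ for $z\ge-1$. Take
$$g(x)=\sigma_X\sqrt m\;p_k\Big(\frac{|x|^2}{\sigma_X^2m}-1\Big).$$
Each relevant $|\xi|^2$ has mean $\sigma_X^2m$ and is a function with bounded differences of at most $2m$ independent variables. By McDiarmid's inequality, its deviation from the mean is $O(\sqrt m)$ in every $L_p$, uniformly in $h$. Thus $\varepsilon=O(m^{-k/2})$.

The modified integrands are polynomials of degree at most $4k$ in $x$, multiplied by functions of $y$. In Model 2 their integrals vanish if $j>4k$. Choose $k\ge4K+7$ in Eq. (9). $\square$

*Proof of Theorem 1 and Corollary 1.* We use Theorem 2, which is proved independently in Section A.3.

Under $H_0$ we have $D_m=0$ and $\Sigma=\Sigma_0$. In the second case of Theorem 1, $m=O(\log^2n)$ and $nD_m\ge n^c$ for large $n$. In the third case, $\rho>0$ and $\log n\le(1-c)\rho\sqrt m$ for large $n$. Hence $nD_m\le e^{-c'\sqrt m}$ for some $c'>0$, and Proposition 2 applies. In each case, Proposition 1 gives the claim. The argument is valid along subsequences.

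If $L=o(\log^2n)$, every alternative falls under the second case, because $\rho<\infty$. Otherwise $L\ge c\log^2n$ along a subsequence. Along it, Model 1 with large $\lambda$ falls under the third case. $\square$

### A.3 Bounding the Distance Covariance of Long Windows

*Proof of Proposition 3.* For $R>0$ and $\tau\in\mathbb R$, define
$$q_{R,\tau}(x)=1-\cos\big(\tau\sqrt{|x|^2-R^2}\big),\qquad\Pi_R=\frac1{2\sqrt\pi}\int_0^\infty e^{-sR^2}\,\mathcal N(0,2s)\,s^{-3/2}\,ds.$$
The mixture $\Pi_R$ is the Lévy measure of a symmetric normal inverse Gaussian law (Barndorff-Nielsen, 1997).

If $|x|\ge R$, then $0\le q_{R,\tau}(x)\le2$. If $|x|<R$, the cosine is a hyperbolic cosine and $q_{R,\tau}(x)\le0$. In both cases, the integral of $q_{R,\tau}(x)$ against $\mathcal N(0,2s)$ is $1-e^{-s(|x|^2-R^2)}$. Tonelli's theorem and Eq. (2) therefore give
$$\int q_{R,\tau}(x)\,\Pi_R(d\tau)=|x|-R,\qquad\int|q_{R,\tau}(x)|\,\Pi_R(d\tau)=\big||x|-R\big|.\tag{10}$$
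At $x=0$ this reads $\int(\cosh R\tau-1)\,\Pi_R(d\tau)=R$. Consequently, for $|x|\ge R$,
$$\int q_{R,\tau}(x)\cosh(R\tau)\,\Pi_R(d\tau)\le(|x|-R)+2R\le2|x|.\tag{11}$$

Let $\kappa=\mathcal L(U,V)-\mathcal L(U)\otimes\mathcal L(V)$. As its marginals vanish, we may subtract $R_1$ and $R_2$ from the two distances in Eq. (1). Insert Eq. (10) and apply Fubini's theorem. By Lemma 1, $q_{R,\tau}$ is of type $|\tau|$, and pairs $(\tau_1,\tau_2)$ with $R_1|\tau_1|+R_2|\tau_2|<\Lambda$ contribute nothing. Thus $\mathrm{dcov}(U,V)=\iint J(x-x',y-y')\,d\kappa\,d\kappa$, where
$$J(x,y)=\iint_{R_1|\tau_1|+R_2|\tau_2|\ge\Lambda}q_{R_1,\tau_1}(x)\,q_{R_2,\tau_2}(y)\,\Pi_{R_1}(d\tau_1)\,\Pi_{R_2}(d\tau_2).$$

On this domain, $1\le4e^{-\Lambda}\cosh(R_1\tau_1)\cosh(R_2\tau_2)$. We use Eq. (11) when $|x|\ge R_1$ and $|y|\ge R_2$, and Eq. (10) otherwise. This yields
$$|J(x,y)|\le\max(|x|,R_1)\max(|y|,R_2)\big(16e^{-\Lambda}+\mathbf 1\{|x|<R_1\}+\mathbf 1\{|y|<R_2\}\big).$$
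The measure $|\kappa|\otimes|\kappa|$ is dominated by a sum of four probability measures. Under each of them, $x-x'$ has the law of $U-U'$ and $y-y'$ has the law of $V-V'$. The Cauchy–Schwarz inequality gives the result. $\square$

*Proof of Theorem 2.* We begin with part 2 and normalise the series.

*Step 1: the upper bound.* If $\rho=0$, it suffices that $D_m\le Cm$. Otherwise, for $0<\eta<1$, apply Proposition 3 with $R_1=R_2=(1-\eta)\sqrt m$ and $\Lambda=\rho R_1$. By Lemma 2,
$$D_m\le Cm\big(e^{-(1-\eta)\rho\sqrt m}+e^{-cm/\log^2m}\big).$$
Hence $\liminf m^{-1/2}(-\log D_m)\ge\rho$.

*Step 2: damped Fourier transforms.* Fix $k$ and $(u_0,v_0)$ with $\hat\kappa_k(u_0,v_0)\ne0$. Let $a>|u_0|$, $b>|v_0|$ and $0<\eta\le1$. Choose $\delta_0>0$ and a ball $\mathcal U$ around $(u_0,v_0)$ on which $|\hat\kappa_k|\ge\delta_0$, $|u|\le a$ and $|v|\le b$.

Split a window as $x=(x^{(1)},x^{(2)})$, where $x^{(1)}$ consists of the first $k$ observations. Put $Q_X=|x^{(2)}|^2/m$, $Q_Y=|y^{(2)}|^2/m$ and
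$$\Phi_{s,t}(u,v)=\int e^{iu\cdot x^{(1)}+iv\cdot y^{(1)}}e^{-sQ_X-tQ_Y}\,d\kappa_m.$$

The number $H(s/m,t/m)$ is the mean of $|\hat\kappa_m|^2$ at independent centred Gaussian frequencies, whose coordinates have variances $2s/m$ and $2t/m$. Apply Jensen's inequality to the frequencies of $x^{(2)}$ and $y^{(2)}$, and restrict the others to $\mathcal U$. For $s,t\le m/(4\pi)$ the normalising factors of the Gaussian densities are at least one, so
$$H(s/m,t/m)\ge\exp\Big(-\frac{ma^2}{4s}-\frac{mb^2}{4t}\Big)\int_{\mathcal U}|\Phi_{s,t}|^2\,du\,dv.$$

Let $M_1=\lceil a\sqrt m/2\rceil$ and $M_2=\lceil b\sqrt m/2\rceil$. In Eq. (3), use $(st)^{-3/2}\ge(st)^{-1}$ on $(0,1]^2$. For large $m$ and all $M_1\le j_1\le2M_1$, $M_2\le j_2\le2M_2$, we obtain
$$\int_{[1,1+\eta]^2}\int_{\mathcal U}|\Phi_{j_1\lambda_1,\,j_2\lambda_2}(u,v)|^2\,du\,dv\,\frac{d\lambda_1\,d\lambda_2}{\lambda_1\lambda_2}\le4\pi D_m\,e^{(a+b)\sqrt m/2}.\tag{12}$$

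*Step 3: removing the damping.* For $M\in\mathbb N$ and $K=\lceil\eta M\rceil$, let
$$\psi_M(w)=\sum_{j=0}^K\binom{M+K}j(1-w)^jw^{M+K-j}.$$
For $w\in[0,1]$, this is the probability of at least $M$ successes in $M+K$ trials with success probability $w$. It lies in $[0,1]$, and as $M\to\infty$ it tends to one uniformly on compact subsets of $((1+\eta)^{-1},1]$.

The polynomial $\psi_M$ contains only the powers $w^M,\dots,w^{M+K}$. The absolute values of its coefficients sum to at most
$$\sum_{j\le K}\binom{M+K}j2^j\le\Big(\frac{2e(M+K)}K\Big)^K=e^{(h(\eta)+o(1))M},\qquad h(\eta)=\eta\log\frac{2e(1+\eta)}\eta.$$

Choose $0<p<1/2$ with $e^{-(1+\eta)(1/2-p)}>(1+\eta)^{-1}$, and set
$$F_1=\psi_{M_1}\big(e^{-\lambda_1(Q_X-p)}\big),\qquad F_2=\psi_{M_2}\big(e^{-\lambda_2(Q_Y-p)}\big).$$
By the ergodic theorem, $Q_X\to1/2$ in probability, so $F_1\to1$ in probability. On $\{Q_X\ge p\}$ we have $0\le F_1\le1$. On the complement, $|F_1|\le e^{C\sqrt m}$, and by Lemma 2 the complement has probability at most $Ce^{-cm/\log^2m}$. Thus $F_1\to1$ in $L_2$, uniformly in $\lambda_1\in[1,1+\eta]$. The same holds for $F_2$. For large $m$ it follows that
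$$\Big|\int e^{iu\cdot x^{(1)}+iv\cdot y^{(1)}}F_1F_2\,d\kappa_m\Big|\ge\delta_0/3\tag{13}$$
for all $(u,v)\in\mathcal U$ and $\lambda_1,\lambda_2\in[1,1+\eta]$.

*Step 4: the lower bound.* Let $c_j$ and $\tilde c_j$ be the coefficients of $\psi_{M_1}$ and $\psi_{M_2}$. The left side of Eq. (13) is at most
$$\sum_{j_1,j_2}|c_{j_1}\tilde c_{j_2}|\,e^{(1+\eta)(j_1+j_2)/2}\,|\Phi_{j_1\lambda_1,\,j_2\lambda_2}(u,v)|.$$
Take $L_2$-norms with respect to the measure in Eq. (12), apply Minkowski's inequality, and square. This gives
$$c\le\exp\big\{(2h(\eta)+(1+\eta)^2+o(1))(M_1+M_2)\big\}\,D_m\,e^{(a+b)\sqrt m/2}.$$
Therefore
$$\limsup_{m\to\infty}\frac{-\log D_m}{\sqrt m}\le\frac{a+b}2\big(1+2h(\eta)+(1+\eta)^2\big).\tag{14}$$
Let $\eta\to0$, $a\downarrow|u_0|$ and $b\downarrow|v_0|$, and take the infimum over $k$ and $(u_0,v_0)$. The resulting bound is $\rho$, which proves part 2.

*Step 5: part 1.* Mixing and normalisation entered Steps 2 to 4 only through Eq. (13). Without them, take $\eta=1$ and $p=0$. Then $0\le F_1,F_2\le1$ everywhere. Since $e^{-1/2}>1/2$, we have $F_1\to1$ uniformly on $\{Q_X\le1/4\}$, and likewise for $F_2$.

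Multiplying both series by a small constant changes $\mathcal U$, $a$ and $b$, but not $\delta_0$. By Markov's inequality, we can thereby arrange that
$$\mathbb P(Q_X>1/4)+\mathbb P(Q_Y>1/4)\le\delta_0/4$$
for all $m$. Then $\int|F_1F_2-1|\,d|\kappa_m|\le\delta_0/2+o(1)$, so Eq. (13) holds again. Eq. (14) with $\eta=1$ proves part 1. $\square$

### A.4 The Two Tail Regimes

*Proof of Theorem 3. The convergent case.* Sufficiency follows from Corollary 1. For necessity, it is enough to realise Model 1 within $\mathcal A_\omega$. We use the infinite product construction of Ingham (1934).

For $k\ge1$, let $x_k=\inf\{x\ge1:\omega(x)\ge k\}\in[1,\infty]$. Then
$$\sum_k\frac1{x_k}=\int_1^\infty\frac{\lfloor\omega(x)\rfloor}{x^2}\,dx<\infty.$$
With $\operatorname{sinc}x=\sin(x)/x$, the function $g(x)=\prod_k\operatorname{sinc}(ex/x_k)$ is therefore the characteristic function of a bounded sum of independent uniform variables. Each factor with $x_k\le|x|$ has modulus at most $1/e$. Hence $|g(x)|\le e^{1-\omega(|x|)}$ for $|x|\ge1$.

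Give $X_0$ the density proportional to $g^2\operatorname{sinc}^8$. Then $\mathbb E|X_0|^5$ and $\mathbb Ee^{\omega(|X_0|)}$ are finite. By Fourier inversion, the characteristic function of $X_0$ has compact support. So Model 1 belongs to $\mathcal A_\omega$ for all large $\lambda$.

*The divergent case: sufficiency.* We first show that some mixed moment fails to factorise. This is the classical link between quasi-analyticity and the moment problem; compare de Jeu (2003).

The slope of $t\mapsto\omega(e^t)$ is unbounded, since otherwise the integral would converge. Thus the numbers $M_j=\sup_{x\ge1}x^je^{-\omega(x)}$ are finite. They form a log-convex sequence, and $\mathbb E|X_0|^j+\mathbb E|Y_0|^j\le CM_j$.

For $x\ge1$, let $\theta\ge0$ be a supporting slope of $\omega(e^t)$ at $t=\log x$. Convexity gives $M_{\lfloor\theta\rfloor}\le x^\theta e^{-\omega(x)}$. Consequently,
$$T(x):=\sup_{j\ge0}\frac{x^j}{M_j}\ge\frac{e^{\omega(x)}}x,\qquad\int_1^\infty\frac{\log T(x)}{x^2}\,dx=\infty.$$
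Under this condition the Denjoy–Carleman theorem applies (Rudin, 1987, Theorem 19.11). It states that a smooth function on $\mathbb R$ with $\sup|f^{(j)}|\le C^{j+1}M_j$ for all $j$ is zero if it vanishes to infinite order at one point.

Choose $k,u,v$ with $\hat\kappa_k(u,v)\ne0$. The function $\lambda\mapsto\hat\kappa_k(\lambda u,\lambda v)$ satisfies these derivative bounds, so one of its derivatives at the origin is non-zero. Hence $\int x^\mu y^\nu\,d\kappa_k\ne0$ for some multi-indices $\mu,\nu$. Denote their total degrees by $|\mu|,|\nu|$.

Expanding $e^{2s\,x\cdot x'}$ and $e^{2t\,y\cdot y'}$ in Eq. (3) writes $H$ as a sum of squares. Keeping one term gives, for $m\ge k$,
$$H(s,t)\ge\frac{(2s)^{|\mu|}(2t)^{|\nu|}}{\mu!\,\nu!}\Big(\int x^\mu y^\nu e^{-s|x|^2-t|y|^2}\,d\kappa_m\Big)^2.$$
The integral differs from $\int x^\mu y^\nu\,d\kappa_k$ by at most $Cm(s+t)$. Integrating over $s,t\in[\varepsilon/m,2\varepsilon/m]$, for a small fixed $\varepsilon$, yields
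$$D_m\ge c\,m^{1-|\mu|-|\nu|}.$$
If $m=n^{o(1)}$, part 1 of Proposition 1 now gives consistency.

*The divergent case: necessity.* Suppose that $L\ge n^\varepsilon$ along a subsequence, for some $\varepsilon>0$. Model 2 is bounded and so belongs to $\mathcal A_\omega$. Choose its degree $j$ so that Proposition 2 holds with $K>36+1/\varepsilon$. Then $m^{18}\big(\sqrt{nD_m}+[\Sigma-\Sigma_0]\big)\to0$ along the subsequence. By part 2 of Proposition 1, the power tends to $\alpha$ along it. $\square$

*Proof of Corollary 2.* The coordinatewise arctangent is injective, so it preserves $H_0$, its negation and the mixing coefficients. The transformed process is bounded. It thus satisfies Assumption 1, and it lies in $\mathcal A_\omega$ for $\omega(x)=x$ whenever $H_0$ fails. Theorems 1 and 3 give the level and the sufficiency. Necessity follows as above, because Model 2 is itself the transform of a process satisfying Assumption 1. $\square$
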